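# Limits of Sparse Deconvolution by Slicing

Claude

*Autonomous unpublished manuscript*

## Abstract

How accurately can $n$ particles in $\mathbb R^d$ be reassembled from $k$ one-dimensional projections, each unlabeled and known only to precision $\epsilon$? This gluing problem is the step by which Daneshmand and Bach lift sparse deconvolution from the line to high dimension. We solve it up to logarithmic factors for particles in the unit ball with constant separation. We assume that the directions are non-adaptive (possibly random), that $d\ge C\log^6 n$, and that $k\approx\rho d$ for a fixed $\rho>1$. For $\epsilon\le 1/n$, the optimal error is
$$\max\{\epsilon,\ (n\epsilon)^{\rho}\}.$$
The lower bound holds for all directions and decoders, and a polynomial-time algorithm attains it. More projections cannot replace precision: once $\epsilon\ge 100\log(nk)/n$, the error is $\Omega(1/\sqrt{\log k})$ for every $k$. For uniformly random particles in a fixed dimension $d<k$, we identify $n^{-(k-1)/(k-d)}$ as the critical precision for recovering almost all particles within $O(\epsilon)$.

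## 1 Introduction

**Sparse deconvolution by slicing.** Sparse deconvolution asks for the particles of a measure
$$\mu=\frac1n\sum_{i=1}^n\delta_{w_i},\qquad w_i\in\mathbb R^d,$$
given some of its moments. Daneshmand and Bach [3] give a gradient method that solves this problem on the line, up to an error $\epsilon$ in every particle. For particles on the sphere at mutual distance at least $\ell$, they run this method on $2d-1$ random projections, which we call *slices*. They then glue the results together.

Gluing is difficult because a slice does not say which value belongs to which particle. The analysis in [3] therefore resolves all values in all slices. In the normalization of Section 2, this calls for a precision of about $\ell/(n^2d)$. We ask how far this reduction can be improved: how many slices it needs, how precise they must be, and what error remains.

**Nearby directions.** A standard way to glue, due to Kalai, Moitra and Valiant [8, 12], uses directions so close together that the particles keep their order. This requires a perturbation below the smallest gap in a random projection, which is about $\ell/n^2$. The noise is therefore amplified by about $n^2/\ell$. Fan and Li [5] instead align a one-dimensional projection with two-dimensional ones. We also perturb a common direction, but we allow values to collide and correct the resulting losses.

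Three further ideas are borrowed. Coarse-to-fine refinement is familiar from phase estimation and sparse Fourier transforms [9, 7]. Our way of sharing a slice between two coordinates resembles Spectral Tetris [2]. The robustness of Gaussian frames to erasures was studied by Fickus and Mixon [6].

**Exact slices and planted matchings.** Geometric tomography asks for directions that determine *every* configuration from *exact* slices [11]. More than $(d-1)\log_2 n$ directions are then necessary, and Lester and Sørensen [10] show that $O(d\log n\log\log n)$ suffice. Multi-view planted matching [13] allows noise, but each view is a permuted copy of the whole point cloud. We know of no earlier matching bounds that relate the number of noisy slices, their precision, and the recovery error.

## 2 Main results

As in [3], we measure errors in the Wasserstein-$\infty$ distance. If $\nu$ has particles $\hat w_1,\dots,\hat w_n$, then
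$$W(\nu,\mu)=\min_{\sigma}\max_i\|\hat w_{\sigma(i)}-w_i\|,$$
where $\sigma$ ranges over permutations. Throughout, $n\ge2$ and logarithms are natural.

**Assumption $A(\ell)$.** The particles lie in the unit ball, and $\|w_i-w_j\|\ge\ell$ for $i\ne j$. We take $0<\ell\le 1/2$.

An *$\epsilon$-slice* along $a\in\mathbb R^d$ is a list of $n$ numbers that can be matched one-to-one with $\langle a,w_1\rangle,\dots,\langle a,w_n\rangle$ with errors at most $\epsilon$. This is the guarantee of the one-dimensional solver in [3]. Queries must satisfy $\|a\|\le\sqrt d$, the scale at which a random direction gives values of order one.

A *scheme* knows $n,d,\ell,\epsilon$. It draws $k$ directions without seeing $\mu$, receives an $\epsilon$-slice along each, and returns a measure $\nu$ with $n$ particles. It has *error $\delta$* if the following holds for every $\mu$ obeying $A(\ell)$: with probability at least $2/3$ over the scheme's randomness, $W(\nu,\mu)\le\delta$ for all choices of the $\epsilon$-slices. Let $\delta^*$ be the infimum of the errors of all schemes.

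**Theorem 1.** *Fix $\rho>1$ and $\ell$. There is a constant $C=C(\rho,\ell)$ such that, for $d\ge C\log^6 n$, $|k-\rho d|\le1$ and $0<\epsilon\le1$,*
$$\frac{\Delta}{C\sqrt{\log d}}\ \le\ \delta^*\ \le\ C\log^C(nd)\,\Delta,\qquad \Delta=\min\big\{1,\ \max\{\epsilon,(n\epsilon)^\rho\}\big\}.$$
*A polynomial-time scheme attains the upper bound. The lower bound also holds for particles restricted to the unit sphere.*

Thus, up to logarithmic factors, error $\delta$ is achievable exactly when
$$\epsilon\lesssim\min\{\delta,\ \delta^{1/\rho}/n\}.$$

For the $2d-1$ slices of [3], gluing preserves the precision of the slices when $\epsilon\lesssim n^{-2}$. Between $n^{-2}$ and $n^{-1}$ the optimal error is $(n\epsilon)^2$, so the particles can be recovered well before all their values are resolved. The number of slices can also be reduced to $(1+\gamma)d$ for any fixed $\gamma>0$. The threshold $n^{-2}$ then becomes $n^{-1-1/\gamma}$.

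The next theorem shows that the barrier at $\epsilon\approx1/n$ persists with many more slices.

**Theorem 2.** *There is an absolute constant $C$ such that, for $d\ge C\log n$, every $k\ge1$, and $\epsilon\ge100\log(nk)/n$,*
$$\delta^*\ge\frac1{4\sqrt{\log 8k}}.$$
*The hard instances have one particle inside the ball and the others on the sphere.*

The transition is abrupt. At $\epsilon=n^{-1-\gamma}$, about $(1+1/\gamma)d$ slices give error $\epsilon$ up to logarithms. At a suitable multiple of $\log n/n$, even $n^{O(1)}$ slices leave error $\Omega(1/\sqrt{\log n})$.

Section 4 gives the lower bounds, and Sections 5 and 6 give the algorithm. Section 7 treats fixed dimension. The longer proofs are in the Appendix.

## 3 Background

**Random points on the sphere.** Let $u$ be uniform on the unit sphere of $\mathbb R^D$, and let $e$ be a unit vector. Then (see [1])
$$\Pr(|\langle e,u\rangle|\ge t)\le2e^{-Dt^2/2}.\tag{1}$$
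In particular, for $d\ge C\log n$, $n$ independent uniform points on the sphere of $\mathbb R^d$ are at mutual distance at least $1$ with probability at least $0.99$.

A cap of angular radius $\theta\le\pi/2$ has measure at most $\sin^{d-1}\theta$. Hence any ball of radius $\delta$ contains at most a fraction $(2\delta)^{d-1}$ of the sphere.

**Two tail bounds.** If $G$ is an $m\times d$ standard Gaussian matrix with $m\ge d$, its least singular value obeys [4]
$$\Pr\big(s_{\min}(G)\le\sqrt m-\sqrt d-t\big)\le e^{-t^2/2}.\tag{2}$$
If each of $N$ independent events has probability at most $p$, then for $s>0$,
$$\Pr(\text{at least }s\text{ of them occur})\le(eNp/s)^s.\tag{3}$$

## 4 Lower bounds

**The cost of missing labels.** A labeled list of $n$ values at precision $\epsilon$ carries about $n\log(1/\epsilon)$ nats. Removing the labels leaves about $n\log(1/(n\epsilon))$. Locating the particles within $\delta$ requires about $nd\log(1/\delta)$. The next lemma makes this standard counting argument precise.

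**Lemma 3** (Counting). *For $d\ge C\log n$ and $\epsilon\le1/n$, and even for particles on the sphere,*
$$\delta^*\ge\tfrac12\,(2n)^{-1/(d-1)}\,(e^{-14}n\epsilon)^{k/(d-1)}.$$

**Indistinguishable pairs.** A small displacement in a random direction changes no slice by more than $\epsilon$.

**Lemma 4** (Noise floor). *For $d\ge C\log n$ and $\epsilon\le1$, and even for particles on the sphere, $\delta^*\ge\epsilon/(4\sqrt{\log8k})$.*

These two lemmas yield the lower bound in Theorem 1. Theorem 2 uses a much larger displacement. Where the values of a slice are $\epsilon$-dense, moving one value a long way is indistinguishable from moving each intervening value to its neighbor. A particle near the center of a random cloud is therefore hidden in all slices at once.

## 5 Tracking a particle through the slices

Suppose that we can predict a particle's value in a new slice within $h\ll1/n$. Typically just one reported value is that close to the prediction. Reading it improves the accuracy from $h$ to $\epsilon$, a factor $q\approx\epsilon/h$. With $\rho$ slices per coordinate, the target accuracy is therefore $q^\rho$.

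**The staircase.** When $\rho$ is not an integer, some slices must serve two coordinates. Let $c\ge b\ge1$ be integers, $\tau=c/b$, and $0<q\le1$. For $t=0,\dots,c-1$, write $t=r\tau+o$ with an integer $r$ and $0\le o<\tau$. Define linear forms in $x=(x_0,\dots,x_{b-1})$ by
$$Y_t(x)=\begin{cases}q^{-o}x_r,& o+1\le\tau,\\[2pt] q^{1-\tau}x_r+x_{r+1},& o+1>\tau.\end{cases}\tag{4}$$
All coefficients are at most $q^{1-\tau}$. For $b=2$ and $c=3$, the forms are $x_0$, $\ q^{-1/2}x_0+x_1$ and $q^{-1/2}x_1$.

**Lemma 5** (Staircase). *Let $x\in[-1,1]^b$, and suppose that $|y_t-Y_t(x)|\le q$ for all $t$.*

1. *From $y_0,\dots,y_{t-1}$ one can compute a prediction of $Y_t(x)$ with error at most $b$.*
2. *From $y_0,\dots,y_{c-1}$ one can compute $\hat x$ with $\|\hat x-x\|_\infty\le bq^\tau$.*

**Anchors.** Let $v_0,\dots,v_{b-1}\in\mathbb R^d$ satisfy $|\langle v_r,w_i\rangle|\le1$. We want to learn these inner products for a particle $w_i$ whose value along an *anchor* $u\in\mathbb R^d$ is already known within $\eta$. Set
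$$h=2\eta/q,\qquad\omega=(b+1)h,\qquad a_t=u+h\,Y_t(v_0,\dots,v_{b-1}).\tag{5}$$

> **Algorithm 1** Tracking
>
> **Require:** $\eta$-slices along $a_0,\dots,a_{c-1}$, and $\hat u$ with $|\hat u-\langle u,w_i\rangle|\le\eta$.
>
> For $t=0,\dots,c-1$:
> 1. Compute the prediction $\tilde y_t$ of Lemma 5.
> 2. Find the entries of slice $t$ within $\omega$ of $\hat u+h\tilde y_t$.
> 3. If there is exactly one entry $z$, set $y_t=(z-\hat u)/h$. Otherwise return *erased*.
>
> **Return** the estimate $\hat x$ of Lemma 5.

We say that particle $i$ *collides* along $a$ if $|\langle a,w_i-w_j\rangle|\le2\omega$ for some $j\ne i$. This event does not depend on the noise.

**Lemma 6** (Tracking). *Algorithm 1 either returns erased or estimates every $\langle v_r,w_i\rangle$ within $bq^\tau$. It returns erased only if particle $i$ collides along some $a_t$. If $q^\tau\ge2\eta$, then $\|a_t-u\|\le2\max_r\|v_r\|$.*

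## 6 Polynomial-time gluing

Some collisions are unavoidable at precision close to $1/n$, yet we must recover every particle. We first spend a few slices to give each particle a short label. The labels provide independent anchors, so each particle loses only a small fraction of its measurements.

We use the parameters
$$L=\lceil\log(nd/\ell)\rceil,\qquad h_0=\frac{\ell}{nL^8},\qquad\eta_1=5L^2\epsilon,\qquad\eta_2=40L^4\epsilon.$$
If $2\eta_2>h_0$, the scheme returns $n$ copies of the origin. Assume from now on that $2\eta_2\le h_0$.

With high probability, all directions below have norm at most $5L^2\sqrt d$. We query them after division by $5L^2$ and rescale the answers, which gives $\eta_1$-slices. If a direction is longer than this, the scheme gives up.

### 6.1 Labels

Let $P$ be a $4L\times d$ standard Gaussian matrix with rows $p_r$. The *label* of particle $i$ is $Pw_i$. A *random anchor* is $u=P^\top g$, where $g$ is uniform on $[-1,1]^{4L}$. A label determines the particle's value along every such anchor.

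**Lemma 7** (Collisions). *Fix $P$ with $\|P(w_i-w_j)\|_\infty\ge\ell/2$ for all $i\ne j$, and fix $v\in\mathbb R^d$. For a random anchor $u$, a given particle collides along $u+v$ with probability at most $4n\omega/\ell$.*

*Proof.* Fix $j\neq i$. In $\langle u+v,w_i-w_j\rangle$, some $g_r$ has a coefficient of magnitude at least $\ell/2$. Conditioning on the other entries of $g$ shows that this variable has density at most $1/\ell$. Take a union bound over $j$. ∎

To learn the labels, run $4L$ independent rounds. In each round, draw a random anchor $u$ and query it. For each row $p_r$, also query the directions (5) with
$$b=1,\quad c=2L,\quad v_0=p_r/L,\quad\eta=\eta_1,\quad q=(2\eta_1)^{1/(2L)}.$$
Start Algorithm 1 from each entry of the slice along $u$, once for each row. If none of these runs is erased, record the resulting label. After all rounds, keep a maximal set of recorded labels at mutual $\ell_\infty$-distance greater than $\ell/4$. This stage uses at most $36L^3$ slices.

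### 6.2 Coordinates

Set
$$b=L^3,\qquad c=\lfloor\rho(1-6/L)b\rfloor,\qquad\tau=c/b,\qquad N=\lceil(1+4/L)d/b\rceil,$$
$$q=\max\{2\eta_2/h_0,\ (2\eta_2)^{1/\tau}\}.$$
Draw an $Nb\times d$ standard Gaussian matrix $Z$, and split its rows into $N$ blocks of size $b$. For each block, draw a random anchor $u=P^\top g$. Query the directions (5) with $\eta=\eta_2$, taking the rows of the block divided by $L$ as $v_0,\dots,v_{b-1}$. No direction in either stage depends on an answer.

> **Algorithm 2** Gluing
>
> 1. Compute estimated labels $\hat\lambda_1,\dots,\hat\lambda_n$ as in Section 6.1.
> 2. For each label $\hat\lambda_i$ and each block, run Algorithm 1 with $\hat u=\langle g,\hat\lambda_i\rangle$.
> 3. For each $i$, the blocks that are not erased give estimates of entries of $Zw_i$. Fit $\hat w_i$ to them by least squares.
>
> **Return** $\hat w_1,\dots,\hat w_n$.

**Theorem 8.** *Fix $\rho>1$. There is a constant $C=C(\rho)$ such that the following holds under $A(\ell)$ when $d\ge C\log^6(n/\ell)$. Algorithm 2 uses at most $\rho d-1$ slices and $(n^2+nd^3)L^{O(1)}$ arithmetic operations. With probability at least $1-1/(nd)$, for all choices of the $\epsilon$-slices,*
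$$W(\nu,\mu)\le CL^{12\rho+5}\max\{\epsilon,\ (n\epsilon/\ell)^\rho\}.$$

Returning the origin always gives error at most $1$. Hence Theorem 8 yields the upper bound in Theorem 1.

## 7 Beyond high dimension

In fixed dimension, $n$ particles cannot have constant separation as $n$ grows. We instead draw them independently and uniformly from $[0,1]^d$, as in the high-dimensional experiment of [3]. A scheme *recovers $m$ particles within $\delta$* if $m$ particles lie within $\delta$ of distinct output points.

**Theorem 9.** *Fix $k>d\ge2$. Let $\alpha=(k-1)/(k-d)$, and let $n\to\infty$.*

1. *If $\epsilon n^\alpha\to0$, then $k$ explicit directions and Algorithm 1 recover $n-o(n)$ particles within $2d^{3/2}\epsilon$, with probability tending to one.*
2. *If $\epsilon=n^{-s}$ with $1/d<s<\alpha$, then there is $\theta<1$ with the following property. For every constant $K$ and every scheme, the probability of recovering $\theta n$ particles within $K\epsilon$ from rounded slices tends to zero.*

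Here *rounded* means that each value is rounded toward zero to a multiple of $\epsilon$. The condition $s>1/d$ excludes accuracies comparable to the spacing of the particles, or coarser.

For $k=2d-1$, the critical precision is $n^{-2}$ in every dimension. With only $d+1$ slices, it is $n^{-d}$.

## 8 Discussion

Under the assumptions of Theorem 1, the reduction of [3] can be improved in both the number of slices and their precision. Algorithm 2 reaches the limit of such improvements up to logarithmic factors.

**Scope of the lower bounds.** They apply to methods that use the one-dimensional solver only through its $W$ guarantee. They do not limit methods that combine exact moments in other ways. We have also not treated directions that depend on earlier answers.

**Remaining gaps.** Theorem 8 allows any separation $\ell$, but our lower bound matches it only when $\ell$ is constant or inverse polylogarithmic. The powers of $L$ are not optimized, and worst-case particles in dimensions between $\log n$ and $\log^6n$ remain open.

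# Appendix

## A Lower bounds

**Proof of Lemma 3.** Draw the particles independently and uniformly from the sphere, and give the scheme sorted, rounded slices. The particles obey $A(\ell)$ with probability at least $0.99$. A scheme with error $\delta$ therefore succeeds with probability at least $0.66$. Fix a value of its randomness for which this holds.

Each direction satisfies $\mathbb E\langle a,w_i\rangle^2\le1$, and rounding toward zero does not increase squares. By Markov's inequality, the $nk$ reported values have sum of squares at most $10nk$ with probability at least $0.9$. Call such a collection of slices *typical*.

To count typical collections, let $M$ range over multisets of $n$ elements of $\epsilon\mathbb Z$, and put $x=n\epsilon/2\le1/2$. Then
$$x^n\sum_M\prod_{t\in M}e^{-t^2}\le\prod_{t\in\epsilon\mathbb Z}\frac1{1-xe^{-t^2}}\le\exp\Big(2x\sum_{t\in\epsilon\mathbb Z}e^{-t^2}\Big)\le e^{3n}.$$
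The last step uses $\sum_te^{-t^2}\le1+\sqrt\pi/\epsilon\le3/\epsilon$. A typical collection has $\prod e^{-t^2}\ge e^{-10nk}$, so the number of typical collections is at most
$$e^{10nk}\Big(\frac{2e^3}{n\epsilon}\Big)^{nk}\le\Big(\frac{e^{14}}{n\epsilon}\Big)^{nk}.$$

Each collection produces one output. For a fixed output, all particles lie within $\delta$ of its points with probability at most $(n(2\delta)^{d-1})^n$. The success probability is therefore at most
$$0.1+\Big[n(2\delta)^{d-1}\Big(\frac{e^{14}}{n\epsilon}\Big)^k\Big]^n.$$
If $\delta$ is below the claimed bound, the bracket is at most $1/2$. The total is then at most $0.35$, a contradiction. ∎

**A two-point principle.** Let $\mu_+,\mu_-$ be a random pair of measures. Suppose that, for any fixed $k$ directions, the following three statements hold together with probability at least $3/4$:

- both measures obey $A(\ell)$;
- $W(\mu_+,\mu_-)\ge2\delta$;
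- the two measures have a common $\epsilon$-slice along every direction.

Then $\delta^*\ge\delta$. Indeed, on this event a scheme with smaller error fails for at least one measure, whereas its two failure probabilities sum to at most $2/3$.

**Proof of Lemma 4.** Fix unit vectors $w_1,\dots,w_{n-1},e$ at mutual distance at least $1$. Let $u$ be uniform on the unit sphere of $e^\perp$, and put $\delta=\epsilon/(4\sqrt{\log8k})\le1/4$. Give $\mu_\pm$ the particles $w_1,\dots,w_{n-1}$ and
$$w_\pm=\sqrt{1-\delta^2}\,e\pm\delta u.$$
Since $\|w_\pm-e\|\le2\delta\le1/2$, both measures obey $A(1/2)$. The point $w_+$ is at distance at least $2\delta$ from every particle of $\mu_-$.

By (1), each direction satisfies
$$\Pr(\delta|\langle a,u\rangle|>\epsilon)\le2e^{-\epsilon^2/(4\delta^2)}\le\frac1{4k}.$$
Outside these $k$ events, reporting the last particle at $\sqrt{1-\delta^2}\,e$ gives common $\epsilon$-slices. Apply the two-point principle. ∎

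**Proof of the lower bound in Theorem 1.** First suppose that $\epsilon\le1/n$. If $\epsilon\ge(n\epsilon)^\rho$, apply Lemma 4. Otherwise $n\epsilon>n^{-1/(\rho-1)}$. Since
$$\frac k{d-1}\le\rho+\frac{\rho+1}{d-1}\qquad\text{and}\qquad d\ge C\log n,$$
Lemma 3 gives $\delta^*\ge c_\rho(n\epsilon)^\rho$ for some $c_\rho>0$.

For $\epsilon>1/n$, use the bound at $\epsilon=1/n$, since $\delta^*$ is nondecreasing in $\epsilon$. ∎

**Proof of Theorem 2.** For $\epsilon\ge1$, Lemma 4 and monotonicity suffice, so assume $\epsilon<1$. Draw $w_1,\dots,w_{n-1},u$ independently and uniformly from the sphere. Put $\delta=1/(4\sqrt{\log8k})$, and give $\mu_\pm$ the last particle $\pm\delta u$. With probability at least $0.99$, both measures obey $A(1/2)$. They are at distance at least $2\delta$.

We may assume that $\|a\|=\sqrt d$ for every direction, since shortening a direction only shrinks the errors below. By (1), with probability at least $31/32$, all $k$ directions satisfy $|\langle a,\delta u\rangle|\le1/2$.

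Divide $[-1/2,1/2]$ into $\lceil2/\epsilon\rceil$ equal cells, whose length lies in $[\epsilon/3,\epsilon/2]$. For large $d$, the density of $\langle a,w_i\rangle$ is at least $1/4$ on this interval, because it converges uniformly there to the standard Gaussian density. A given cell thus misses all $n-1$ values with probability at most $e^{-n\epsilon/24}$. The probability that some cell of some slice is empty is at most
$$k(3/\epsilon)e^{-n\epsilon/24}\le(nk)^{-3}\le1/8.$$

Suppose that all these good events hold, which has probability greater than $3/4$. Report the last particle at the origin. Let $t=\pm\langle a,\delta u\rangle$ be its true value, and assume $t>0$ by symmetry. Let $s_1\le\dots\le s_m$ be the other values in $(0,t)$. Since no cell is empty, consecutive terms of $0,s_1,\dots,s_m,t$ differ by at most $\epsilon$.

Match the true values $s_1,\dots,s_m,t$, in order, with the reported values $0,s_1,\dots,s_m$. Match every other value with itself. The report is then an $\epsilon$-slice of both measures, and the two-point principle applies. ∎

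## B Tracking

**Proof of Lemma 5.** Before step $t=r\tau+o$, we maintain an estimate $\bar x_r$ such that
$$|\bar x_r-x_r|\le(r+1)q^o.\tag{6}$$
Whenever $o=0$, the estimate $\bar x_r=0$ suffices. There are two cases.

*Case $o+1\le\tau$.* The prediction $q^{-o}\bar x_r$ has error at most $r+1\le b$. After reading $y_t$, replace $\bar x_r$ by $q^oy_t$, which has error at most $q^{o+1}$. If $o+1<\tau$, this gives (6) at step $t+1$. If $o+1=\tau$, then $x_r$ is known within $q^\tau$, and the next step has offset zero.

*Case $o+1>\tau$.* Here $(r+1)\tau<t+1\le b\tau$, so $r+1\le b-1$. Put $o'=o+1-\tau\in(0,1)$, so that $t+1=(r+1)\tau+o'$. The prediction $q^{1-\tau}\bar x_r$ has error at most $(r+1)q^{o'}+1\le b$. After reading $y_t$, set
$$\bar x_{r+1}=y_t-q^{1-\tau}\bar x_r.$$
Its error is at most $q+(r+1)q^{o'}\le(r+2)q^{o'}$, which gives (6) at step $t+1$. This proves part 1.

For part 2, go backward from $r=b-1$. Since $\tau\ge1$, the interval $[r\tau,(r+1)\tau)$ contains an integer. Its largest integer $t$ has $o+1\ge\tau$.

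If $o+1=\tau$, take $\hat x_r=q^oy_t$, with error at most $q^\tau$. This case holds for $r=b-1$. Otherwise take
$$\hat x_r=q^{\tau-1}(y_t-\hat x_{r+1}),$$
with error at most $q^\tau+|\hat x_{r+1}-x_{r+1}|$. By induction, $|\hat x_r-x_r|\le(b-r)q^\tau$. ∎

**Proof of Lemma 6.** Let $x_r=\langle v_r,w_i\rangle$, so that $\langle a_t,w_i\rangle=\langle u,w_i\rangle+hY_t(x)$. Suppose inductively that the earlier $y$'s have error at most $q$. Lemma 5 gives
$$|\hat u+h\tilde y_t-\langle a_t,w_i\rangle|\le\eta+hb.$$
The entry belonging to particle $i$ is therefore within $2\eta+hb\le\omega$ of the center of the search window.

If the window contains just one entry, it must be this one. Then $|y_t-Y_t(x)|\le2\eta/h=q$, and the induction continues. If the window also contains the entry of a particle $j\ne i$, then
$$|\langle a_t,w_i-w_j\rangle|\le(\eta+hb)+\omega+\eta\le2\omega,$$
which is a collision.

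The final accuracy follows from Lemma 5. For the norm bound, $hY_t$ has at most two nonzero coefficients, each at most $hq^{1-\tau}=2\eta q^{-\tau}\le1$. ∎

## C Polynomial-time gluing

**Proof of Theorem 8.** For large $C$, the hypothesis gives $d\ge L^6$ and makes $L$ larger than any prescribed function of $\rho$. In particular,
$$\log(1/h_0)\le2L,\qquad Nb\le2d,\qquad\rho\ge\tau\ge\rho(1-7/L)\ge(1+\rho)/2.$$
Put
$$\xi=2\eta_2/h_0=80L^{12}n\epsilon/\ell.$$
If $\xi>1$, the claimed bound exceeds $1$, and returning the origin suffices. Assume $\xi\le1$, so that $q\le1$ in both stages.

*Step 1: cost.* The number of slices is at most
$$36L^3+Nc\le36L^3+\rho d(1-2/L)+\rho L^3\le\rho d-1.$$
After sorting the slices, each tracking step is a binary search. Removing duplicate labels costs $n^2L^{O(1)}$, and the least-squares problems cost $O(nd^3)$.

*Step 2: the Gaussian matrices.* We use three events.

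- **(a)** All entries of $P$, $Z$, $Pw_i$ and $Zw_i$ have magnitude at most $L$.
- **(b)** $\|P(w_i-w_j)\|_\infty\ge\ell/2$ for all $i\ne j$.
- **(c)** Every submatrix of $Z$ formed by at least $(1-1/L)N$ blocks has least singular value at least $\sqrt d/(4L)$.

Event (a) concerns at most $3e^{2L}$ centered Gaussians of variance at most one. It fails with probability at most $6e^{2L-L^2/2}$.

For (b), each row of $P$ fails to separate a given pair with probability less than $0.39$. Hence (b) fails with probability at most $n^2\,0.39^{4L}\le e^{-1.7L}$.

A submatrix in (c) has $m\ge(1+2/L)d$ rows, so $\sqrt m-\sqrt d\ge3\sqrt d/(4L)$. Apply (2) with $t=\sqrt d/(2L)$ and take a union bound over sets of blocks. Since $N\le2d/L^3$, event (c) fails with probability at most
$$2^Ne^{-d/(8L^2)}\le e^{-d/(16L^2)}.$$

Condition on $P$ and $Z$ satisfying (a)–(c). By (a), the vectors $v_r$ obey $|\langle v_r,w_i\rangle|\le1$ and $\|v_r\|\le\sqrt d$. Every anchor has norm at most $4L^2\sqrt d$. Both stages have $q^{c/b}\ge2\eta$, so Lemma 6 bounds every direction by $5L^2\sqrt d$, as required.

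*Step 3: labels.* In the first stage,
$$h=(2\eta_1)^{1-1/(2L)}\le h_0^{1-1/(2L)}\le eh_0,\qquad\omega=2h\le6h_0.$$
Each entry of an anchor slice is a valid starting value for the particle it belongs to. By Lemma 6, every recorded label is within $2L\eta_1=10L^3\epsilon$ of a true label in $\ell_\infty$.

A round has $8L^2$ tracking directions. By Lemma 7, a given particle collides along one of them with probability at most $8L^2\cdot24/L^8\le1/2$. The rounds are independent. Except with probability $n2^{-4L}$, every particle is therefore recorded at least once.

Since $10L^3\epsilon<\ell/8$, event (b) shows that exactly one label per particle is kept. These labels predict the value along any random anchor within $4L\cdot10L^3\epsilon=\eta_2$.

*Step 4: erasures.* In the second stage, $h=2\eta_2/q\le h_0$ and $\omega\le2L^3h_0$. By Lemma 7, a given particle collides somewhere in a given block with probability at most
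$$c\cdot\frac{4n\omega}\ell\le\frac{8\rho}{L^2}\le\frac1{2eL}.$$
These events are independent across blocks, because the anchors are. By (3), the probability that some particle collides in at least $N/L$ blocks is at most
$$n2^{-N/L}\le n2^{-L^2}.$$

The failure probabilities in Steps 2–4 sum to at most $e^{-L}\le1/(nd)$. None of the events involves the noise, so what follows holds for all $\epsilon$-slices at once.

*Step 5: accuracy.* By Lemma 6, each particle retains at least $(1-1/L)N$ blocks. Each retained entry of $Zw_i$ is known within $Lbq^\tau=L^4q^\tau$. By (c), least squares gives
$$\|\hat w_i-w_i\|\le\frac{4L}{\sqrt d}\cdot\sqrt{2d}\,L^4q^\tau\le6L^5\max\{2\eta_2,\ \xi^\tau\}.$$

It remains to replace $\tau$ by $\rho$. If $\xi^\tau>2\eta_2=\xi h_0$, then
$$\log(1/\xi)<\frac{\log(1/h_0)}{\tau-1}\le\frac{4L}{\rho-1}.$$
Since $\rho-\tau\le7\rho/L$, this gives $\xi^\tau\le e^{28\rho/(\rho-1)}\xi^\rho$. Substituting the values of $\eta_2$ and $\xi$ completes the proof. ∎

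## D Beyond high dimension

**Proof of Theorem 9, part 1.** Query the anchor $u=e_1$. Also query the directions (5) with $v_r=e_{r+2}$ and
$$b=d-1,\qquad c=k-1,\qquad\eta=\epsilon,\qquad q=(2\epsilon)^{1/\tau}.$$
Then $h=(2\epsilon)^{1/\alpha}$ and $\omega=dh$. All coordinates of these directions lie in $[0,1]$, so their norms are at most $\sqrt d$.

Start Algorithm 1 from each entry of the anchor slice. A run that is not erased gives the first coordinate within $\epsilon$ and the others within $2(d-1)\epsilon$. Its Euclidean error is at most $2d^{3/2}\epsilon$.

Each direction has first coordinate $1$, and the first coordinate of $w_j$ is uniform and independent of everything else. A given particle therefore collides along some direction with probability at most
$$4kn\omega=O(n\epsilon^{1/\alpha})=o(1).$$
Markov's inequality shows that only $o(n)$ runs are erased, with probability tending to one.

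**Part 2.** Fix the scheme's randomness. All slice values lie in $[-d,d]$, so rounding leaves $M\le2d/\epsilon+1$ possible values. The number of possible collections of sorted slices is at most
$$\binom{n+M}{n}^k\le C^n\,n^{nk(s-1)_+},$$
where $C$ depends only on $k$ and $d$.

For a fixed output, each particle lies within $K\epsilon$ of an output point with probability at most $p=n(2K\epsilon)^d$. Since $s>1/d$, we have $p\le1$ for large $n$. At least $\theta n$ particles do so with probability at most $2^np^{\theta n}$. The success probability is thus at most
$$C_K^n\,n^{\,n[k(s-1)_+-\theta(sd-1)]}.$$
The condition $1/d<s<\alpha$ gives $k(s-1)_+<sd-1$. Choose $\theta<1$ so that the bracket is negative. The bound then tends to zero. ∎
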